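# Robust at Last: Provable Delayed Robustness in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

*Delayed robustness* is the reported tendency of neural networks to become adversarially robust long after they generalize, without any adversarial training. The evidence for it is empirical and has recently been disputed. We prove that it occurs. We consider ReLU networks of any fixed depth $L$, with all layers trained by gradient flow with weight decay $\lambda$, on any distribution in $\mathbb R^d$ that has a kernel margin. Training goes through three stages: (i) the network generalizes early; (ii) until time about $\ln(d)/(2L\lambda)$, nearly every input has an adversarial example; and (iii) the network then becomes robust to all perturbations up to a radius that does not depend on $d$. Without weight decay, the delay is $\exp(\Theta(\sqrt d))$. At width $m$, the robust stage lasts until time about $\ln(m)/(2L\lambda)$, and this is tight: further training can destroy robustness again. For narrow networks on data in a low-dimensional subspace, robustness is permanent.

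## 1 Introduction

A network that classifies test data well can usually be fooled by tiny perturbations of its input (Szegedy et al., 2014). Humayun et al. (2024) reported that this weakness can disappear by itself. If ordinary training continues long after the test accuracy has saturated, the accuracy under attack eventually rises. They named the effect delayed robustness and presented it as a form of grokking (Power et al., 2022). However, van den Beemt et al. (2026) found that much of the measured adversarial accuracy vanishes under a stronger attack. The failure of an attack does not show that adversarial examples are absent. It has therefore remained open whether standard training of a deep network undergoes a true delayed transition to robustness, and at what time.

Existing theory mostly explains why networks are *not* robust. Adversarial examples exist in random networks (Daniely and Schacham, 2020; Bartlett et al., 2021; Montanari and Wu, 2023) and in two-layer networks near their initialization (Wang et al., 2022). The closest result is by Melamed et al. (2023). For two-layer networks trained on data in a subspace, they show that the initialization creates large gradients orthogonal to the subspace, and that regularization shrinks these gradients. They do not prove that the network learns or becomes robust, and they leave deeper networks and more general data open.

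Our goal is a single guarantee that covers early generalization, a long vulnerable period, and the arrival of robustness against *every* bounded perturbation. We start from the analysis of grokking in ridge regression by Xu, Vardi and Safran (2026). There, the data is fitted quickly, while the part of the random initialization that the data does not see is removed only by weight decay. The test loss stays high until this remainder is small.

We observe that an adversary is far more sensitive to the remainder than a test point is. A random network has size about $1$ at a typical input, but it varies by about $r\sqrt d$ within distance $r$ of that input. Thus the remainder stops affecting the test error long before it stops affecting the robust error. In a deep network on general data, no subspace of the parameters needs to stay frozen, so we track the remainder as a function instead.

Our contributions are as follows:

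- We give, to our knowledge, the first end-to-end proof of delayed robustness in deep networks (Theorem 4.2). It holds at any depth, at width as small as $d$, and with no assumption on the intrinsic dimension of the data. Our upper and lower bounds on the transition time match to leading order.
- We show that without weight decay the transition still occurs, after a time exponential in $\sqrt d$ (Theorem 4.3).
- We follow training beyond the kernel regime. The training points stay robust forever at a radius independent of the dimension and the width (Theorem 4.4). Test points can lose their robustness, at the time where our guarantee ends (Theorem 4.5).
- For narrow networks on data in a subspace, we prove that test points become robust and stay so forever (Theorem 4.1).

### 1.1 Additional Related Work

Dohmatob and Bietti (2022) identified the random initialization as a source of non-robustness in linearized two-layer models. Vardi et al. (2022) and Frei et al. (2023) showed that the limit points of gradient flow can be non-robust. Smorodinsky et al. (2026) showed that a two-neuron network trained on two points approaches its optimal robustness slowly. Gao et al. (2019) proved robustness guarantees for wide networks under adversarial training.

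The decay of a homogeneous network's initialization under weight decay was analyzed by Lewkowycz and Gur-Ari (2020) and Lyu et al. (2024), and we use the same rescaling. For recent work on this time scale, see Das et al. (2026) and Pracher et al. (2026).

Our proofs also borrow the smoothed margin of Lyu and Li (2020), the kernel margin assumption of Ji and Telgarsky (2020), the counting of activation changes of Allen-Zhu et al. (2019), and the Gaussian conditioning argument of Montanari and Wu (2023).

### 1.2 Organization

Section 2 describes the setting, and Section 3 states the main result informally. Section 4 contains the formal theorems, and Section 5 discusses their limitations. The proofs are in the appendices.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The depth $L\ge2$ is fixed. The symbols $c$ and $C$ denote positive constants that depend only on $L$ and may change between occurrences. Constants with a subscript keep their values.

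**Network.** Let $\sigma(u)=\max\{u,0\}$. The parameters are $\theta=(W_1,\dots,W_{L-1},a)$, and all hidden layers have width $m$. For $x\in\mathbb R^d$, set $h_0=x$ and
$$z_l=W_lh_{l-1},\qquad h_l=\sigma(z_l),\qquad g(\theta;x)=a^\top h_{L-1},\qquad f(\theta;x)=\sqrt m\,g(\theta;x).$$
The initialization $\theta_0$ has i.i.d. $\mathcal N(0,2/m)$ entries, so the initial output on a unit vector is of order $1$.

**Data generation.** The sample $(x_i,y_i)_{i=1}^n$ is drawn i.i.d. from a distribution with $\|x\|=1$ and $y\in\{\pm1\}$. Let
$$\varphi(u)=\tfrac1\pi\big(\sqrt{1-u^2}+(\pi-\arccos u)\,u\big),\qquad K(x,x')=\varphi^{\circ(L-1)}(\langle x,x'\rangle).$$
This is the infinite-width kernel of the last hidden layer. Throughout, we assume a *kernel margin* $\gamma\in(0,1]$: some function $\psi$ of norm at most $1$ in the reproducing kernel Hilbert space of $K$ satisfies $y\psi(x)\ge\gamma$ almost surely.

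The power series of $\varphi^{\circ(L-1)}$ has nonnegative coefficients, and the first three are positive. Hence a polynomial of degree at most two has kernel norm at most $C$ times the Euclidean norm of its coefficients. For example, linearly separable data and XOR clusters with a constant margin have $\gamma\geq c$ in every dimension.

**Training.** We run gradient flow with weight decay $\lambda\ge0$ on the exponential loss:
$$\mathcal L(\theta)=\frac1n\sum_{i=1}^ne^{-y_if(\theta;x_i)},\qquad \dot\theta_t\in-\partial\mathcal L(\theta_t)-\lambda\theta_t\quad\text{for almost every }t. \tag{1}$$
Here $\partial$ is the Clarke subdifferential in $\theta$. Our results hold for every absolutely continuous solution. We write $f_t=f(\theta_t;\cdot)$ and $\rho_t=e^{-\lambda t}$. For $\lambda>0$ we let $\Lambda=\ln(1/\lambda)$.

**Robust error.** A point $(x,y)$ is *$r$-robust* at time $t$ if $yf_t(x+\delta)>0$ for all $\|\delta\|\le r$. Let $\mathrm{err}_r(t)$ be the probability that a fresh point is not $r$-robust. Thus $\mathrm{err}_0(t)$ is the test error.

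## 3 Informal Results

We compare the time at which $\mathrm{err}_0$ becomes small with the time at which $\mathrm{err}_r$ becomes small.

**Informal Theorem (End-to-end delayed robustness).** *Fix the depth, the margin, a target error $\epsilon$, a large enough sample size and a small enough radius $r>0$. Let $d\to\infty$, with $d\le m\le1/\lambda\le\mathrm{poly}(d)$. With high probability over the sample and the initialization, the test error falls below $\epsilon$ within a time that does not depend on $\lambda$. The robust error falls from above $1-\epsilon$ to below $\epsilon$ at time*
$$(1+o(1))\,\frac{\ln d}{2L\lambda}.$$

## 4 Delayed Robustness in Deep ReLU Networks

In all the theorems, the bound on the generalization time is
$$t_1=\frac{Cn^2}{\gamma^2m}.$$

### 4.1 Warmup: Data in a Subspace

When the inputs lie in a subspace, the mechanism of Xu et al. (2026) appears directly in the first layer.

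**Theorem 4.1 (Permanent delayed robustness on a subspace).** *Suppose that the inputs lie in a $k$-dimensional subspace and that each label has probability at least $1/4$. Assume that*
$$m\ge\max\{k,\,C\gamma^{-10}\Lambda^2\},\qquad n\ge m,\qquad 0<\lambda\le n^{-3},\qquad d\ge Cm.$$
*Let $B=m^{(L+1)/2}$, $\epsilon=C(B+\sqrt{\ln n})/\sqrt n$ and $R_t=me^{\lambda t}/\sqrt d$. With probability at least $1-C/n$, for all $t\ge t_1$:*

1. $\mathrm{err}_0(t)\le\epsilon$;
2. $\mathrm{err}_r(t)=1$ *for every* $r\ge CR_t$;
3. $\mathrm{err}_r(t)\le\epsilon$ *for every* $r\le c\min\{R_t,1\}/B$.

One may take $n=m^{L+2}$ and $\lambda=n^{-3}$, with $m$ large in terms of $k$ and $\gamma$. None of these depends on $d$. For a fixed small $r$, robustness then arrives at time $(1+o(1))\ln(d)/(2\lambda)$ and is never lost.

The delay comes from the first-layer weights orthogonal to the data. They receive no gradient and shrink by exactly $\rho_t$. While they are large, a small perturbation can reproduce the hidden representation of any other data point.

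### 4.2 General Data

We now drop the subspace assumption and consider wide networks. Let $\nu(x)$ be the unit vector along the component of $\nabla_xf_0(x)$ orthogonal to $x$. It depends only on the untrained network.

**Theorem 4.2 (End-to-end delayed robustness).** *There are constants $c_0,C_0,C_1$ such that the following holds. Assume that*
$$n\ge C_1,\qquad m\ge d,\qquad 0<\lambda\le\min\{m^{-1},n^{-3}\},\qquad \frac{C_1\Lambda}{\gamma\sqrt d}\le r\le\frac{\gamma^5}{C_1}. \tag{2}$$
*Let $\epsilon=C\gamma^{-1}\sqrt{\ln(n)/n}$, and define*
$$t_2^-=\frac1{L\lambda}\ln\frac{\gamma r\sqrt d}{C_0\Lambda},\qquad t_2^+=\frac1{L\lambda}\ln\frac{C_0r\sqrt d}{\Lambda},\qquad t_3=\frac1{L\lambda}\ln\frac{c_0\gamma^5\sqrt m}{\Lambda}.$$
*Then $0<t_2^-<t_2^+<t_3$, and with probability at least $1-C/n$:*

1. ***Early generalization.*** $\mathrm{err}_0(t)\le\epsilon$ *for all* $t\in[t_1,t_3]$.
2. ***Lasting vulnerability.*** *With probability at least $1-1/n$ over a fresh point $(x,y)$, the input $x-yr\nu(x)$ is misclassified at all times $t\le t_2^-$. In particular, $\mathrm{err}_r(t)\ge1-1/n$ at these times.*
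3. ***Robustness.*** $\mathrm{err}_r(t)\le\epsilon$ *for all* $t\in[t_2^+,t_3]$, *and all training points are $r$-robust at these times.*

The proof is organized around one quantity,
$$\tau_t=\rho_t^{-L}\ln\big(1/\mathcal L(\theta_t)\big).$$
It measures the margin in units of the decayed initialization, and it never decreases. Up to time $t_3$, the rescaled network $\rho_t^{-L}f_t$ is the sum of the initial function $f_0$ and a learned function. The learned function has margin of order $\tau_t$ throughout a ball of dimension-free radius around most inputs. It overcomes $f_0$ at the center of the ball once $\tau_t\ge C\sqrt{\ln n}$. It overcomes $f_0$ on the whole ball only once $\tau_t$ is of order $r\sqrt d$. After the initial fit, the loss stays polynomial in $\lambda$, so $\tau_t$ is of order $\Lambda e^{L\lambda t}$.

The theorem separates the roles of the hyperparameters:

- **Weight decay $\lambda$.** It does not affect $t_1$, while the delay scales as $1/\lambda$ up to logarithmic factors.
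- **Dimension $d$.** The transition is sharp. It happens near $\ln(d)/(2L\lambda)$, within an interval of length $\ln(C_0^2/\gamma)/(L\lambda)$ that does not grow with $d$.
- **Depth $L$.** The initial function decays at rate $L\lambda$, because each layer contributes a factor $\rho_t$.
- **Width $m$.** It has no direct effect on when robustness arrives. It determines how long the guarantee lasts.

The delay can also be removed. Lemma A.4 shows that the predictor $f_t-\rho_t^Lf_0$ has robust error at most $\epsilon$ throughout $[t_1,t_3]$.

Without weight decay, $\tau_t$ grows only logarithmically in $t$, and the delay is much longer.

**Theorem 4.3 (No weight decay).** *Let $\lambda=0$, $n\ge C_1$, $m\ge d$ and $C_1\ln(n)/(\gamma\sqrt d)\le r\le\gamma^5/C_1$. Then the three conclusions of Theorem 4.2 hold with probability at least $1-C/n$, with*
$$t_2^-=m^{-1}e^{c\gamma r\sqrt d},\qquad t_2^+=m^{-1}e^{Cr\sqrt d},\qquad t_3=m^{-1}e^{c\gamma^5\sqrt m}.$$

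### 4.3 Beyond the Kernel Regime

After time $t_3$, the hidden representations may change completely. One part of the linear argument survives: at each moment, the data sees at most $n$ directions of each initial weight matrix. This is enough to control the entire trajectory.

**Theorem 4.4 (Training points stay robust).** *Under (2), with probability at least $1-C/n$, all training points are $r'$-robust at all times $t\ge t_2^+$, where $r'=\min\{r,\,c\gamma^5n^{-L/2}\}$.*

The same is false for test points.

**Theorem 4.5 (Robustness can be lost again).** *Let $y$ be uniform on $\{\pm1\}$. If $y=-1$, let $x=e_1$. If $y=1$, let $x$ be uniform on the unit sphere of $e_1^\perp$. This distribution has a kernel margin $\gamma$ that depends only on $L$. Under (2), with probability at least $1-C/n$,*
$$\mathrm{err}_r(t)\ge\frac12-\frac{4n}{r^2d}\qquad\text{for all }t\ge t_3+\frac1\lambda\ln\frac{Cn^{L/2}}{r}.$$

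In the regime of Section 3, this network gains robustness at time $(1+o(1))\ln(d)/(2L\lambda)$ and loses it at time $(1+o(1))\ln(m)/(2L\lambda)$. Both ends of the interval in Theorem 4.2 are therefore tight to leading order. Both transitions have the same cause. Weight decay first removes the random function that the adversary exploits. Later it removes the random features through which the network responds to directions outside the span of the sample.

## 5 Discussion and Future Directions

We have shown that delayed robustness occurs in deep networks as a property of the classifier, independently of any attack, and we have determined when it occurs. We ran no experiments, and we do not claim that this mechanism explains the particular runs of Humayun et al. (2024). One could test this by subtracting the decayed initial function and checking whether the delay shrinks.

Our analysis covers gradient flow, the exponential loss and networks without biases. The constants deteriorate with depth, and we have not optimized the power of $\gamma$ in the radius. The attack in Theorem 4.2 uses the gradient of the untrained network, and it would be interesting to analyze the gradient of the trained one.

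The main remaining question is which distributions keep their robustness in the limit. Theorems 4.1 and 4.5 show that both outcomes are possible.

## A Missing Proofs

Set
$$\omega=c_1\gamma^4,\qquad F=C\sqrt{\ln n},\qquad \tau_{\max}=\gamma\omega\sqrt m/8,\qquad c_0=c_1/24,$$
where the small constant $c_1$ and the constant in $F$ are fixed in Appendix B. The constants in the hypotheses of the theorems are chosen last. In particular, $n$ is large enough that $16F\le2\ln n$.

### A.1 The Initialization

Given $(\theta,x)$, let $D_l$ be diagonal 0/1 matrices with $(D_l)_{jj}=1$ if $z_{l,j}>0$ and $(D_l)_{jj}=0$ if $z_{l,j}<0$. Set $b_{L-1}=a$ and $b_{l-1}=W_l^\top D_lb_l$. The corresponding *backpropagation vector* has the block $D_lb_lh_{l-1}^\top$ for $W_l$ and the block $h_{L-1}$ for $a$. Every element of $\partial g(\theta;x)$ is a convex combination of such vectors (Fact B.1). Let $v_0(x)$ be the backpropagation vector at $(\theta_0,x)$, with ties set to $0$.

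Call a unit vector $x$ *stable* if:

- **(S1)** $|f_0(x)|\le F$;
- **(S2)** $\|v-v_0(x)\|\le\gamma/64$ whenever $\|U\|\le\omega$, $\|\delta\|\le\omega$ and $v\in\partial g(\theta_0+U;x+\delta)$.

Call it *typical* if it is stable and also:

- **(S3)** $|f_0(x+\delta)-f_0(x)|\le Cr\sqrt d$ for all $\|\delta\|\le r$;
- **(S4)** $s\,f_0(x+sr\nu(x))\ge cr\sqrt d-F$ for both $s=\pm1$.

**Lemma A.1 (Good initialization).** *Let $m\ge\max\{d,\,C\gamma^{-4}\ln n\}$. With probability at least $1-C/n$:*

- *(a) every block of $\theta_0$ has operator norm at most $5$;*
- *(b) all training inputs are stable;*
- *(c) $\|\sum_ip_iy_iv_0(x_i)\|\ge\gamma/\sqrt2$ for every probability vector $p$;*
- *(d) every $w$ with $\|w\|\le1$ and $\min_iy_i\langle v_0(x_i),w\rangle\ge3\gamma/32$ satisfies*
$$\Pr[y\langle v_0(x),w\rangle\le\gamma/16]\le C\gamma^{-1}\sqrt{\ln(n)/n};$$
- *(e) if also $d\ge C\ln n$ and $r\le\omega/10$, then all training inputs are typical, and a fresh input is typical with probability at least $1-1/n$.*

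The proof is in Appendix B. The rest of Appendix A works on this event. By (a), all subgradients that appear in (S2) have norm at most $C$.

### A.2 The Dynamics

Write $\theta_t=\rho_t(\theta_0+U_t)$ and $V_t=\sqrt m\,U_t$. By homogeneity,
$$\tilde f_t:=f(\theta_0+U_t;\cdot)=\rho_t^{-L}f_t.$$
Let $M_t=\ln(1/\mathcal L(\theta_t))$, so that $\tau_t=\rho_t^{-L}M_t$. Let $t_e\in(0,\infty]$ be the first time at which $\|U_t\|=\omega$.

Define the probability vector $p_i=e^{-y_if_t(x_i)}/(n\mathcal L(\theta_t))$ and the average margin $\bar u=\sum_ip_iy_if_t(x_i)$. Since $y_if_t(x_i)=M_t-\ln(np_i)$ and $0\le\sum_ip_i\ln(np_i)\le\ln n$, we have
$$M_t-\ln n\le\min_iy_if_t(x_i)\le\bar u\le M_t. \tag{3}$$
By Fact B.1, for almost every $t$ there are $v_i\in\partial g(\theta_0+U_t;x_i)$ such that $\bar v=\sum_ip_iy_iv_i$ satisfies
$$\dot U_t=\sqrt m\,\rho_t^{L-2}e^{-M_t}\,\bar v,\qquad \dot M_t=\sqrt m\,\rho_t^L\langle\bar v,\dot U_t\rangle-L\lambda\bar u=m\rho_t^{2L-2}e^{-M_t}\|\bar v\|^2-L\lambda\bar u. \tag{4}$$

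**Lemma A.2 (The margin controls the displacement).** *Let $\lambda\ge0$ and $F\le\tau_{\max}$. Then $\tau_t$ is nondecreasing. For $t\le t_e$,*
$$\gamma/2\le\|\bar v\|\le C\qquad\text{and}\qquad\|V_t\|\le2(\tau_t+F)/\gamma.$$
*If $t_e<\infty$, then $\tau_{t_e}>\tau_{\max}$.*

*Proof.* By (3) and (4),
$$\dot\tau_t=\rho_t^{-L}(\dot M_t+L\lambda M_t)\ge\sqrt m\,\langle\bar v,\dot U_t\rangle=\|\bar v\|\,\|\dot V_t\|.$$
For $t\le t_e$, Lemma A.1(c) and (S2) give $\|\bar v\|\ge\gamma/\sqrt2-\gamma/64\ge\gamma/2$. Integrating gives $\|V_t\|\le2(\tau_t-\tau_0)/\gamma$, and $|\tau_0|\le F$ by (S1). At time $t_e$ we have $\|V_{t_e}\|=\omega\sqrt m$, so $\tau_{t_e}\ge4\tau_{\max}-F>\tau_{\max}$. ∎

**Lemma A.3 (Training loss).** *Let $0<\lambda\le\min\{m^{-1},n^{-3}\}$ and $\sqrt m\ge C\Lambda/\gamma^5$. Let $t_0=1/(\lambda\Lambda)$, and let $t_3$ be as in Theorem 4.2. Then $t_0\le t_3<t_e$, and:*

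- *$M_t\le3\Lambda$ on $[0,t_3]$;*
- *$M_t\ge2\ln n$ on $[t_1,t_3]$;*
- *$\mathcal L(\theta_t)\le\lambda\rho_t^2$, and hence $M_t\ge\Lambda$, on $[t_0,t_3]$.*

*Proof.* The assumption on $m$ gives $t_0\le t_3$ and $F\le\Lambda\le\tau_{\max}$.

Suppose that $t\le t_e$ and $M_t\ge3\Lambda$. Then (3) and (4) give $\dot M_t\le Cm\lambda^3-2L\lambda\Lambda<0$. Since $M_0\le F$, it follows that $M_t\le3\Lambda$ for all $t\le t_e$. For $t\le\min\{t_e,t_3\}$ we therefore have $\tau_t\le3\Lambda e^{L\lambda t_3}=\tau_{\max}$. Lemma A.2 now implies $t_3<t_e$.

Let $Y_t=e^{M_t}$. On $[0,t_3]$, (3) and (4) give
$$\dot Y_t\ge\tfrac14\gamma^2m\rho_t^{2L-2}-3L\lambda\Lambda Y_t.$$
Since $\rho_t$ is decreasing, integrating yields
$$Y_t\ge c\gamma^2m\rho_t^{2L-2}\min\{t,t_0\}.$$
For $t_1\le t\le t_0$ we have $\rho_t\ge1/e$, so $Y_t\ge n^2$. For $t_0\le t\le t_3$, use $\sqrt m\rho_t^L\ge\Lambda/(c_0\gamma^5)$ to obtain
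$$\mathcal L(\theta_t)=\frac1{Y_t}\le\frac{C\lambda\Lambda\rho_t^2}{\gamma^2(\sqrt m\rho_t^L)^2}\le\frac{C\lambda\rho_t^2}{\Lambda}\le\lambda\rho_t^2.$$
In this range $M_t\ge\Lambda\ge2\ln n$. ∎

### A.3 The Robust Error

**Lemma A.4.** *Suppose that Lemma A.1(e) applies and that $F\le\tau_{\max}$. Let $t\le t_e$.*

- *(a) If $M_t\ge2\ln n$, then $\mathrm{err}_0(t)\le\epsilon$, and $f_t-\rho_t^Lf_0$ has robust error at most $\epsilon$ at radius $r$.*
- *(b) If also $\tau_t\ge Cr\sqrt d$, then $\mathrm{err}_r(t)\le\epsilon$, and all training points are $r$-robust.*
- *(c) If $\max\{\tau_t,F\}\le c\gamma r\sqrt d$, then $yf_t(x-yr\nu(x))<0$ for every typical $x$ and both labels $y$.*

*Proof.* For a stable $x$ and $\|\delta\|\le\omega$, the mean value theorem in $\theta$ and (S2) give
$$\big|\tilde f_t(x+\delta)-f_0(x+\delta)-\langle v_0(x),V_t\rangle\big|\le\frac\gamma{64}\|V_t\|. \tag{5}$$

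Suppose that $M_t\ge2\ln n$. Then $\tau_t\ge M_t\ge16F$, so $\|V_t\|\le4\tau_t/\gamma$ by Lemma A.2. The right side of (5) is thus at most $\tau_t/16$.

By (3), $y_i\tilde f_t(x_i)\ge\tau_t/2$ for all $i$. Together with (5) and (S1), this gives $y_i\langle v_0(x_i),V_t\rangle\ge3\tau_t/8$. Apply Lemma A.1(d) to $w=\gamma V_t/(4\tau_t)$, and apply Lemma A.1(e). With probability at least $1-\epsilon$, a fresh point is typical and satisfies $y\langle v_0(x),V_t\rangle>\tau_t/4$. All training points have these two properties as well.

For any such point and any $\|\delta\|\le r$, (5) gives
$$y\big(\til\tilde f_t(x+\delta)-f_0(x+\delta)\big)>3\tau_t/16.$$
This proves the second claim of (a). By (S1), $y\tilde f_t(x)>\tau_t/8$, which proves the first. By (S3), $y\tilde f_t(x+\delta)>\tau_t/8-Cr\sqrt d$, which proves (b).

For (c), combine (5), Lemma A.2 and (S4) with $s=-y$:
$$y\tilde f_t(x-yr\nu(x))\le F-cr\sqrt d+C\|V_t\|\le\frac{C\max\{\tau_t,F\}}{\gamma}-cr\sqrt d.$$
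The right side is negative if the constant in (c) is small enough. ∎

### A.4 Proofs of the Theorems

**Proof of Theorem 4.2.** Choose $C_0$ large, and then $C_1$ large in terms of $C_0$ and $c_0$. Condition (2) gives
$$\sqrt m\ge\sqrt d\ge C_1^2\Lambda/\gamma^6,\qquad \Lambda\ge3\ln n,\qquad r\le\omega/10.$$
Hence Lemmas A.1–A.4 apply. Condition (2) also gives $0<t_2^-<t_2^+<t_3$ and $t_0\le t_2^+$.

On $[t_1,t_3]$ we have $M_t\ge2\ln n$, so the first claim follows from Lemma A.4(a).

For $t\le t_2^-$ we have $\tau_t\le3\Lambda e^{L\lambda t}\le3\gamma r\sqrt d/C_0$. Also $F\le\Lambda\le\gamma r\sqrt d/C_1$. The second claim follows from Lemmas A.4(c) and A.1(e).

For $t\in[t_2^+,t_3]$ we have $M_t\ge\Lambda$, so $\tau_t\ge\Lambda e^{L\lambda t}\ge C_0r\sqrt d$. The third claim follows from Lemma A.4(b). ∎

**Proof of Theorem 4.3.** The hypotheses give $\sqrt m\ge\sqrt d\ge C_1^2\ln(n)/\gamma^6$, so Lemmas A.1, A.2 and A.4 apply. Now $\tau_t=M_t$, and (4) gives $\frac{d}{dt}e^{M_t}=m\|\bar v\|^2$. Therefore, for $t\le t_e$,
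$$\gamma^2mt/4\le e^{\tau_t}\le e^F+Cmt.$$
For $t\le\min\{t_e,t_3\}$, the upper bound gives $\tau_t\le\tau_{\max}$. Hence $t_3<t_e$ by Lemma A.2. For $t\le t_2^-$, it gives the hypothesis of Lemma A.4(c).

For $t\ge t_1$, the lower bound gives $M_t\ge2\ln n$. For $t\ge t_2^+$, it gives the hypotheses of Lemma A.4(b), because $r\sqrt d\ge C_1\ln(n)/\gamma$ dominates both $\ln n$ and $\ln(4/\gamma^2)$. ∎

**Proof of Theorem 4.4.** Theorem 4.2 covers the times up to $t_3$. For later times, let $\Delta_t=\theta_t-\rho_t\theta_0$, and write (1) as $\dot\theta_t=-G_t-\lambda\theta_t$. Then $\dot\Delta_t=-G_t-\lambda\Delta_t$.

By Fact B.1, the rows of the $W_l$-block of $G_t$ lie in the span of the $n$ vectors $h_{l-1}(x_i)$. Each block of $G_t$ thus has rank at most $n$, and its nuclear norm is at most $\sqrt n$ times its Frobenius norm. By Lemma A.1(a),
$$|\langle G_t,\theta_0\rangle|\le N\|G_t\|\le N\big(\|\dot\Delta_t\|+\lambda\|\Delta_t\|\big),\qquad N:=5\sqrt{nL}.$$
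Let $E_t=\mathcal L(\theta_t)+\frac\lambda2\|\Delta_t\|^2$. By the chain rule and the last bound,
$$\dot E_t=-\|\dot\Delta_t\|^2-\lambda\rho_t\langle G_t,\theta_0\rangle\le\tfrac14\lambda^2\rho_t^2N^2+\lambda^2\rho_tN\|\Delta_t\|.$$
Set $w_t=(2E_t/\lambda+N^2\rho_t^2)^{1/2}$, so that $w_t\ge\|\Delta_t\|$. Then
$$w_t\dot w_t=\dot E_t/\lambda-\lambda N^2\rho_t^2\le\lambda\rho_tNw_t.$$
Hence $w_t\le w_{t_3}+N\rho_{t_3}$ for all $t\ge t_3$.

By Lemma A.3, $\mathcal L(\theta_{t_3})\le\lambda\rho_{t_3}^2$ and $\|\Delta_{t_3}\|\le\omega\rho_{t_3}$. So $w_t\le C\sqrt n\,\rho_{t_3}$ for all $t\ge t_3$. This bounds both $\|\Delta_t\|$ and the loss, giving $\mathcal L(\theta_t)\le Cn\lambda$. Using (3) and $\lambda\le n^{-3}$, we conclude that for all $t\ge t_3$,
$$\text{every block of }\theta_t\text{ has operator norm at most }C\sqrt n\,\rho_{t_3},\qquad\min_iy_if_t(x_i)\ge\ln\frac1{Cn^2\lambda}\ge\frac\Lambda4. \tag{6}$$
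Since $\sqrt m\rho_{t_3}^L=\Lambda/(c_0\gamma^5)$, the Lipschitz constant of $f_t$ is at most $Cn^{L/2}\Lambda/\gamma^5$. Dividing the margin by this constant proves the claim. ∎

**Proof of Theorem 4.5.** The function $1-2\langle e_1,x\rangle$ equals $y$ on the support and has kernel norm at most $C$. This gives the margin.

Except with probability $2^{-n}$, the sample contains $e_1$. Let $\Pi$ be the orthogonal projection onto the span of the training inputs. The rows of the first block of $G_t$ lie in this span, so
$$W_1(t)(I-\Pi)=\rho_tW_1(0)(I-\Pi). \tag{7}$$
A fresh positive input satisfies $\mathbb E\|\Pi x\|^2\le n/(d-1)$. By Markov's inequality, $\|\Pi x\|\le r/2$ except with probability $8n/(r^2d)$. For such an $x$, let $\delta=-\Pi x+\frac r2e_1$. Then $\|\delta\|\le r$ and $x+\delta=(I-\Pi)x+\frac r2e_1$.

By (7), the first-layer preactivations at $x+\delta$ and at $\frac r2e_1$ differ by at most $5\rho_t$ in norm. For $t\ge t_3$, (6) gives
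$$f_t(x+\delta)\le\frac r2f_t(e_1)+5\rho_t\sqrt m\,(C\sqrt n\,\rho_{t_3})^{L-1}\le-\frac{r\Lambda}8+Cn^{L/2}\Lambda e^{-\lambda(t-t_3)}.$$
This is negative at the stated times. Positive inputs have probability $1/2$, and the bound follows. ∎

**Proof of Theorem 4.1.** Let $W_\parallel$ and $W_\perp$ be the restrictions of $W_1$ to the subspace and to its orthogonal complement. Let $\theta_\parallel$ consist of $W_\parallel$ and the later layers. The loss does not depend on $W_\perp$. Therefore $W_\perp(t)=\rho_tW_\perp(0)$, and $\theta_\parallel$ follows (1) in input dimension $k$.

Apply Lemma A.1(a)–(c) and Lemma A.3 to $\theta_\parallel$. For $t\le t_0$ they give $\|\theta_\parallel(t)\|\le5\sqrt{mL}+\omega$. They also give $\mathcal L\le n^{-2}$ on $[t_1,t_0]$, and $\mathcal L\le\lambda$ at time $t_0$. The energy $\mathcal L+\frac\lambda2\|\theta_\parallel\|^2$ is nonincreasing, so it is at most $C\lambda m\le Cn^{-2}$ from time $t_0$ on. By (3), for all $t\ge t_1$,
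$$\|\theta_\parallel(t)\|\le C\sqrt m,\qquad\min_iy_if_t(x_i)\ge1.$$
Networks that satisfy this norm bound have Rademacher complexity at most $CB/\sqrt n$. By Fact B.2, $\Pr[yf_t(x)\le1/2]\le\epsilon$ simultaneously for all $t\ge t_1$. This proves the first claim.

Since $d\ge Cm$, all $m$ singular values of $W_\perp(0)$ lie between $c\sqrt{d/m}$ and $C\sqrt{d/m}$, except with probability $2e^{-cm}$. So $\|W_1(t)\|_{\rm op}\le C\sqrt m\,(1+1/R_t)$, and $f_t$ has Lipschitz constant at most $CB(1+1/R_t)$. This proves the third claim.

Finally, the sample contains both labels except with probability $2(3/4)^n$. Given $(x,y)$, take a training point $x'$ with label $-y$, and set
$$\delta=W_\perp(t)^{+}\,W_\parallel(t)(x'-x),$$
where $W_\perp(t)^+$ is the pseudoinverse. Then $W_1(t)(x+\delta)=W_1(t)x'$, so $yf_t(x+\delta)\le-1$. Moreover, $\|\delta\|\le C\sqrt m/(\rho_t\sqrt{d/m})=CR_t$. This proves the second claim. ∎

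## B Technical Lemmas

**Fact B.1 (Nonsmooth calculus).** The function $g(\cdot;x)$ is locally Lipschitz, semialgebraic and positively homogeneous of degree $L$. It has the following properties.

- Along any absolutely continuous curve, for almost every $t$, we have $\frac d{dt}g(\theta_t;x)=\langle v,\dot\theta_t\rangle$ for all $v\in\partial g(\theta_t;x)$ (Davis et al., 2020, Theorem 5.8).
- For any $\theta,\theta'$, we have $g(\theta';x)-g(\theta;x)=\langle v,\theta'-\theta\rangle$ for a subgradient $v$ at some point between them (Clarke, 1983, Section 2.3).
- Every element of $\partial\mathcal L(\theta)$ has the form $-\frac{\sqrt m}n\sum_ie^{-y_if(\theta;x_i)}y_iv_i$ with $v_i\in\partial g(\theta;x_i)$ (Clarke, 1983, Section 2.3).
- Every element of $\partial g(\theta;x)$ is a convex combination of backpropagation vectors at $(\theta,x)$.

To see the last property, note that each choice of the matrices $D_l$ is valid on a closed set of parameters, and $g$ is a polynomial on that set. These finitely many sets cover the parameter space. So almost everywhere the gradient is a backpropagation vector, and limits of such gradients are backpropagation vectors at the limit point.

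**Fact B.2 (Margin bound; Bartlett and Mendelson, 2002).** Let a class of functions have Rademacher complexity at most $R$, and let $\beta<\beta'$. With probability at least $1-1/n$, every $\phi$ in the class with $\min_iy_i\phi(x_i)\ge\beta'$ satisfies
$$\Pr[y\phi(x)\le\beta]\le\frac{2R}{\beta'-\beta}+C\sqrt{\frac{\ln n}n}.$$
For linear functions of norm at most $1$ on features of norm at most $b$, one may take $R=b/\sqrt n$. For depth-$L$ ReLU networks on unit inputs whose layers have Frobenius norm at most $b$, one may take $R=(\sqrt{2L\ln2}+1)\,b^L/\sqrt n$ (Golowich et al., 2018, Theorem 1).

We also use Bernstein's inequality, Gaussian concentration, the Sudakov–Fernique inequality and the standard bounds on the singular values of Gaussian matrices (Vershynin, 2018).

**Proof of Lemma A.1.** Call an event *likely* if it fails with probability at most $Cn^{-3}$. Part (a) is likely by the singular value bounds, since $m\ge\max\{d,C\ln n\}$. In Steps 1–5, the inputs are fixed and all unprimed quantities are evaluated at $\theta_0$.

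*Step 1: the forward pass.* This step is standard (Daniely et al., 2016). Fix unit vectors $x,x'$, and condition on $u=h_{l-1}(x)$ and $u'=h_{l-1}(x')$. Then $\langle h_l(x),h_l(x')\rangle$ is a sum of $m$ i.i.d. subexponential variables, with total mean
$$\|u\|\|u'\|\,\varphi\Big(\frac{\langle u,u'\rangle}{\|u\|\|u'\|}\Big).$$
The function $\varphi$ is $1$-Lipschitz, and $m\ge C\gamma^{-4}\ln n$. By Bernstein's inequality and induction on $l$, it is likely that all $\|h_l(x)\|$ lie in $[1/2,2]$ and that
$$|\langle h_{L-1}(x),h_{L-1}(x')\rangle-K(x,x')|\le\gamma^2/2. \tag{8}$$
Given the hidden layers, $f_0(x)\sim\mathcal N(0,2\|h_{L-1}\|^2)$. So (S1) is likely.

*Step 2: the backward vectors are spread out.* Let $\kappa=\omega^{2/3}$, and note that $\kappa m\ge C\ln n$. For $l\ge2$, write $\hat h=h_{l-1}/\|h_{l-1}\|$. We may represent
$$W_l=\frac{z_l\hat h^\top}{\|h_{l-1}\|}+\tilde W_l(I-\hat h\hat h^\top),$$
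where the $\tilde W_l$ are fresh copies of $W_l$, independent of each other, of the forward pass and of $a$. Since $\langle z_l,D_lb_l\rangle=g(\theta_0;x)$,
$$b_{l-1}=\xi_{l-1}+\Big(\frac{g(\theta_0;x)}{\|h_{l-1}\|}-\langle\hat h,\xi_{l-1}\rangle\Big)\hat h,\qquad\xi_{l-1}:=\tilde W_l^\top D_lb_l.$$
Given the forward pass and the later layers, $\xi_{l-1}\sim\mathcal N(0,2\|D_lb_l\|^2I/m)$. Set $\xi_{L-1}=a$. On the event (a) we have $\|b_l\|\le C$. It is therefore likely that $\|b_l-\xi_l\|\le C\sqrt{\ln(n)/m}$ for all $l$.

For $Z\sim\mathcal N(0,I_m)$, Hölder's inequality gives $\max_{|S|\le k}\|Z_S\|\le k^{3/8}\|Z\|_8$. The left side is $1$-Lipschitz in $Z$, and its mean is at most $k^{3/8}(105m)^{1/8}$. Apply Gaussian concentration with $k=C\kappa m$ and deviation $\sqrt{\kappa m}$. It is likely that for all $l$,
$$\max_{|S|\le C\kappa m}\|(b_l)_S\|\le C\kappa^{3/8}=C\omega^{1/4}. \tag{9}$$

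It is also likely that each $D_l$ has at least $m/3$ ones. Then, by $\chi^2$ concentration, it is likely that $\|D_{L-1}a\|\ge1/2$ and $\|D_{l-1}\xi_{l-1}\|\ge\|D_lb_l\|/2$ for all $l\ge2$. By induction, it is likely that
$$q:=D_1b_1\quad\text{satisfies}\quad\|q\|\ge c. \tag{10}$$

*Step 3: property (S2).* Given $\|h_{l-1}\|\ge1/2$, the events $|z_{l,j}|\le\kappa/\sqrt m$ are independent, and each has probability at most $2\kappa$. So it is likely that at most $4\kappa m$ of them occur in each layer.

Use primes for the quantities at $(\theta_0+U,x+\delta)$, where $\|U\|,\|\delta\|\le\omega$. By (a), $\|z_l'-z_l\|$ and $\|h_l'-h_l\|$ are at most $C\omega$. If $D_l'$ and $D_l$ differ at coordinate $j$, then $|z_{l,j}|\le|z'_{l,j}-z_{l,j}|$. Hence they differ in at most
$$4\kappa m+C\omega^2m/\kappa^2\le C\kappa m$$
coordinates. By (9) and (a),
$$\|D_l'b_l'-D_lb_l\|\le\|b_l'-b_l\|+C\omega^{1/4},\qquad\|b_{l-1}'-b_{l-1}\|\le5\|D_l'b_l'-D_lb_l\|+C\omega.$$
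Start from $\|b_{L-1}'-b_{L-1}\|\le\omega$ and induct downward. Every backpropagation vector at the perturbed point is then within $C\omega^{1/4}=Cc_1^{1/4}\gamma$ of $v_0(x)$, and so is every convex combination of them.

This constant $C$ does not depend on $c_1$. We fix $c_1$ so that the bound is at most $\gamma/64$ and at most half the constant in (10).

*Step 4: property (S3).* Condition on hidden layers with operator norms at most $5$. Then $X_\delta=f_0(x+\delta)-f_0(x)$ is a centered Gaussian process, with $X_0=0$ and $\mathbb E(X_\delta-X_{\delta'})^2\le C\|\delta-\delta'\|^2$.

Comparing it with a linear Gaussian process by the Sudakov–Fernique inequality gives $\mathbb E\sup_{\|\delta\|\le r}X_\delta\le Cr\sqrt d$. The same holds for $-X$. By Gaussian concentration, (S3) fails with probability at most $2e^{-d}$, so it is likely when $d\ge C\ln n$.

*Step 5: property (S4).* Let $\tilde W=W_1(I-xx^\top)$. It is independent of $z_1$ and of the later layers, and hence of $q$. Let $\hat q=q/\|q\|$ and $\beta=\|\tilde W^\top\hat q\|$. Then $\nu(x)=\tilde W^\top\hat q/\beta$ and $m\beta^2/2\sim\chi^2_{d-1}$.

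Given $z_1$, the later layers and $\tilde W^\top\hat q$, the vector $(I-\hat q\hat q^\top)\tilde W\nu(x)$ is centered Gaussian with covariance $\frac2m(I-\hat q\hat q^\top)$. Add $\zeta\hat q$ to it, with an independent $\zeta\sim\mathcal N(0,2/m)$, and call the sum $\xi$. Then
$$W_1\nu(x)=\xi+(\beta-\zeta)\hat q,$$
where $\xi\sim\mathcal N(0,2I/m)$ is independent of $z_1$ and of the later layers. It is likely that $\|\xi\|\le2$ and $\frac12\sqrt{d/m}\le\beta-\zeta\le6$.

For $u\in\mathbb R^m$, let $J(u)$ be the parameter vector whose first block is $ux^\top$ and whose other blocks vanish. For $s=\pm1$,
$$f_0(x+sr\nu(x))=f\big(\theta_0+J(sr\xi)+sr(\beta-\zeta)J(\hat q);\,x\big).$$
The vector $a$ is independent of $\xi$, $z_1$ and $W_2,\dots,W_{L-1}$. So it is likely that $|f(\theta_0+J(sr\xi);x)|\le F$, for a suitable constant in $F$.

The segment from $\theta_0+J(sr\xi)$ to the parameter in the last display stays within distance $8r\le\omega$ of $\theta_0$. Moreover, $\langle v_0(x),J(\hat q)\rangle=\|q\|$. By Step 3, every subgradient $v$ along this segment satisfies $\langle v,J(\hat q)\rangle\ge\|q\|/2$. The mean value theorem and (10) give
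$$s\,f_0(x+sr\nu(x))\ge\tfrac12r\sqrt m\,(\beta-\zeta)\|q\|-F\ge cr\sqrt d-F.$$

*Step 6: conclusion.* The initialization is independent of the data. A union bound over the training inputs gives (b) and the first part of (e). The expected probability mass of atypical inputs is at most $Cn^{-3}$, so Markov's inequality gives the second part of (e).

A union bound gives (8) for all pairs of training inputs. The margin assumption implies $\sum_{i,j}p_ip_jy_iy_jK(x_i,x_j)\ge\gamma^2$ for every probability vector $p$. Since $h_{L-1}(x_i)$ is a block of $v_0(x_i)$,
$$\Big\|\sum_ip_iy_iv_0(x_i)\Big\|^2\ge\Big\|\sum_ip_iy_ih_{L-1}(x_i)\Big\|^2\ge\gamma^2/2.$$
This is (c). Finally, condition on an initialization that satisfies (a). Then $\|v_0(x)\|\le C$ for every unit $x$, and Fact B.2 gives (d). ∎
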